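# Polynomial-Time Estimation of Probabilistic Boolean Matrix Products with Arbitrary Factors and Unknown Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

In probabilistic Boolean matrix factorization, an $N\times P$ binary matrix is a noisy Boolean product of two factors with $K$ latent attributes. The product can have real rank $2^K$, and available guarantees rely on exponential computation, special factors, or a starting point near the truth. We give a polynomial-time estimator of the response probabilities with mean squared error $O\big(\sqrt{Kd\log(NP)/n}\big)$ for every pair of factors. Here $n=\min(N,P)$, and $d\in[1,K]$ bounds the average number of attributes per item. The estimator needs no initialization and knows neither $K$, the noise rates, nor the logic gates. Each item may follow its own monotone Lipschitz function of a weighted attribute count with bounded weights. For the conjunctive (DINA) model with fixed noise, in which no subject lacks more than $\log_2 n$ attributes of any item, the minimax misclassification rate is $K/n$. We show that its square root is the best polynomial-time rate, up to a factor $n^{o(1)}$. This lower bound assumes subexponential hardness of learning parity with noise and polynomially related $K,N,P$. The same assumption rules out a general efficient initializer for a recent mean-field recovery theorem.

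**Keywords:** Boolean matrix factorization; DINA model; Calibration; Single-index models; Matrix completion; Statistical-computational gap.

## 1 Introduction

Boolean matrix factorization (BMF) explains a binary table through a small set of binary attributes. Each subject has some of the attributes, each item depends on some of them, and a logic gate combines the two. An And gate with item-specific noise gives the DINA model of cognitive diagnosis (Junker and Sijtsma, 2001). An Or gate gives the DINO model (Templin and Henson, 2006).

The main difficulty is that $K$ attributes generate $2^K$ profiles. Kunes, Yin and Gu (n.d.), hereafter KYG, avoid enumerating them with a mean-field algorithm whose iterations cost linear time in $K$. Their recovery theorem assumes a known common noise rate and a starting point close to the true factors. They justify a spectral start when every item has one attribute. They leave general loading matrices, unknown item-specific noise and other gates open. A basic question lies behind all three: can an arbitrary noisy Boolean product be estimated with time and data polynomial in $K$?

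Earlier results do not answer it. Joint maximum likelihood is consistent under structural conditions (Gu and Xu, 2023), but requires a combinatorial optimization. Worst-case approximation schemes take time at least exponential in $K$ (see Parnas, 2026). Efficient methods for noisy-Or networks use anchors or randomly generated weights (Halpern et al., 2015; Arora et al., 2017). Lin and Xu (2026) characterize population identifiability without pure items, which does not yield an efficient estimator.

General matrix methods face other obstacles. Bounds for singular value thresholding (Chatterjee, 2015) depend on the spectrum of the probability matrix, whose rank can be $2^K$. One-bit matrix completion assumes a known link (Davenport et al., 2014; Cai and Zhou, 2013). The closest model is that of Ganti et al. (2015), in which all entries share one unknown monotone link. Item-specific noise already violates that assumption.

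**Our Contributions.** *Methodologically*, we construct an estimator that never fits the factors. It makes the residual matrix small in spectral norm while keeping the predictions for each item calibrated. *Theoretically*, we show that these two properties suffice for every matrix obtained by applying unknown monotone Lipschitz links, one per column, to a matrix with moderate entries and nuclear norm (Theorem 1). With complete data, every DINA or DINO model can therefore be estimated consistently in polynomial time once $n\gg K^2\log(NP)$. The requirement drops to $n\gg K$, up to logarithms, for sparse loadings with arbitrary profiles. For DINA it also does so for arbitrary loadings with profiles driven by a scalar ability. To our knowledge, these are the first such guarantees without structural conditions on the factors. A reduction from learning parity with noise complements them (Theorem 2).

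Our target is the matrix of response probabilities and the underlying Boolean product. The factors themselves need not be identifiable at this level of generality.

The method draws on several known ideas. Residuals control the error of a monotone single-index model in Kakade et al. (2011). Gopalan et al. (2023) and Gollakota et al. (2023) show that calibration removes the need to know the link when covariates are observed. The two-point randomization goes back to Foster (1999), and Okoroafor et al. (2025) use it for calibration against thresholds. Trace-exponential potentials appear in Ahlswede and Winter (2002) and in online matrix prediction (Hazan et al., 2012; Foster et al., 2018). Our step is to combine them so that one spectral constraint stands in for all the unobserved covariates.

Section 2 describes the model, Section 3 the algorithm and Section 4 the guarantees. Section 5 discusses limitations. All proofs are in the Supplementary Material.

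## 2 Model Setup

Write $[m]=\{1,\dots,m\}$ and $n=\min(N,P)\ge2$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The symbol $\preceq$ denotes the coordinatewise order for vectors and the semidefinite order for symmetric matrices.

The responses $Y_{ij}\sim\text{Bernoulli}(\Theta_{ij})$, for subjects $i\in[N]$ and items $j\in[P]$, are independent. Each is observed with known probability $\pi\in(0,1]$, independently of everything else. The factors $\mathbf A\in\{0,1\}^{N\times K}$ and $\mathbf Q\in\{0,1\}^{P\times K}$ are fixed and arbitrary. Let $d\in[1,K]$ bound the average row sum of $\mathbf Q$.

**The DINA model.** Define the *deficit* and the *ideal response* by
$$M_{ij}=\sum_{k=1}^K(1-A_{ik})Q_{jk},\qquad \Gamma_{ij}=1\{M_{ij}=0\}.$$
With slipping and guessing probabilities $s_j$ and $g_j$, the model is
$$\Theta_{ij}=g_j+(1-s_j-g_j)\Gamma_{ij}.\tag{1}$$
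Let $D\in[1,K]$ bound $P^{-1}\sum_j\max_iM_{ij}$. One can always take $D=d$. We measure errors in the ideal responses by
$$\operatorname{err}(\widehat{\mathbf\Gamma},\mathbf\Gamma)=(NP)^{-1}\#\{(i,j):\widehat\Gamma_{ij}\ne\Gamma_{ij}\}.$$

**Unknown gates.** A *link* is a monotone 1-Lipschitz function $f:\mathbb R\to[0,1]$. It may be increasing or decreasing, and may have flat parts. Consider
$$\Theta_{ij}=f_j\Big(\sum_{k=1}^Kw_{jk}Q_{jk}A_{ik}\Big),\qquad |w_{jk}|\le w,\tag{2}$$
with unknown links and weights, and $w\ge1$. Piecewise linear links give noisy And, Or and "at least $t_j$ attributes" gates, in any mixture across items. Exponential and logistic links give noisy-Or networks and main-effect diagnostic models.

For a real $N\times P$ matrix $\mathbf X$, put
$$B_j(\mathbf X)=\max_i|X_{ij}|,\qquad \|\mathbf X\|_\diamond=\frac{\|\mathbf X\|_*}{\sqrt{NP}}+\frac1P\sum_{j=1}^PB_j(\mathbf X).$$

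**Proposition 1** (Exact representation). *Under (2), there are links with $\Theta_{ij}=f_j(X_{ij})$ and $\|\mathbf X\|_\diamond\le2w\sqrt{Kd}$. Under (1), there is such a representation with $\|\mathbf X\|_\diamond\le2\sqrt{KD}$.*

KYG approximate the Boolean product by a linear model. Proposition 1 instead represents it exactly, with the nonlinearity confined to one scalar function per item.

## 3 New Estimation Algorithm

**Two sufficient properties.** Put $T=NP$ and $\mathcal G=\{0,1/T,\dots,1\}$. For an estimate $\widehat{\mathbf\Theta}$ with entries in $\mathcal G$, define
$$\mathbf\Delta=\mathbf\Theta-\widehat{\mathbf\Theta},\qquad \operatorname{cal}=\max_{j\in[P],\,v\in\mathcal G}\Big|\sum_{i=1}^N\Delta_{ij}1\{\widehat\Theta_{ij}\ge v\}\Big|.$$
The second quantity is small when, for each item, the predictions above any threshold are correct on average.

**Proposition 2** (From spectral error to entrywise error). *For every $\mathbf\Theta\in[0,1]^{N\times P}$, every $\mathbf X$ and all links $f_j$, with $B_j=B_j(\mathbf X)$,*
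$$\|\mathbf\Delta\|_F^2\le\|\mathbf X\|_*\|\mathbf\Delta\|_{\rm op}+3\operatorname{cal}\sum_j(B_j+1)+\sum_{i,j}(2B_j+3)\,|\Theta_{ij}-f_j(X_{ij})|.$$

Neither $\|\mathbf\Delta\|_{\rm op}$ nor $\operatorname{cal}$ refers to a representation. A procedure that controls both therefore adapts to all dimensions, factors and gates at once.

**A common potential.** Set
$$m_0=N+P+2P(T+1),\quad L=1+\log m_0,\quad a_1=\sqrt{\frac{L}{\pi\max(N,P)}},\quad a_2=\sqrt{\frac{L}{\pi N}}.$$
Thus $L\asymp\log(NP)$. If $L>\pi n$, our bounds are trivial and we output the zero matrix. Otherwise $a_1,a_2\le1$.

For $p\in\mathcal G$, define the symmetric block-diagonal $m_0\times m_0$ matrix
$$\mathbf F_{ij}(p)=a_1\big(e_ie_{N+j}^\top+e_{N+j}e_i^\top\big)\ \oplus\ a_2\operatorname{diag}\big(\varsigma\,1\{j'=j\}\,1\{p\ge v\}\big).$$
Here $e_1,\dots,e_{N+P}$ is the standard basis of $\mathbb R^{N+P}$, and the diagonal block is indexed by $(j',v,\varsigma)\in[P]\times\mathcal G\times\{\pm1\}$. The first block records spectral error and the second records calibration error. With $\mathbf V_{ij}=\mathbf F_{ij}(1)^2$,
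$$\mathbf F_{ij}(p)^2\preceq\mathbf V_{ij}\preceq\mathbf I,\qquad \pi\sum_{i,j}\mathbf V_{ij}\preceq L\,\mathbf I.\tag{3}$$

**Algorithm 1: Spectral calibration.** Start from $\mathbf S=\mathbf 0$. Visit all pairs $(i,j)$, observed or not, in a fixed order. At each pair:

1. Replace $\mathbf S$ by $\mathbf S-\pi\mathbf V_{ij}$, and let $h(p)=\operatorname{tr}\big(e^{\mathbf S}\mathbf F_{ij}(p)\big)$.
2. If $h(0)\le0$, take $p=0$. Otherwise, if $h(1)\ge0$, take $p=1$. Otherwise find adjacent grid points $v<v'$ with $h(v)>0\ge h(v')$, and draw $p\in\{v,v'\}$ so that $\mathbb E\,h(p)=0$.
3. Set $\widehat\Theta_{ij}=p$ and $\widehat\Gamma_{ij}=1\{p>1/2\}$.
4. If $Y_{ij}$ is observed, add $(Y_{ij}-p)\mathbf F_{ij}(p)$ to $\mathbf S$.

Step 2 ensures that neither possible response can appreciably increase $\operatorname{tr}e^{\mathbf S}$ to first order, in expectation. Each entry is predicted before it is read, so no sample splitting is needed.

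Each step exponentiates one matrix of order $N+P$ and one diagonal matrix. The running time is polynomial in $N$ and $P$, and does not depend on $K$.

## 4 Theoretical Guarantees

Our main result holds for every probability matrix, including those outside model (2).

**Theorem 1** (Global oracle inequality). *For every $\mathbf\Theta\in[0,1]^{N\times P}$, Algorithm 1 satisfies*
$$\frac{\mathbb E\|\widehat{\mathbf\Theta}-\mathbf\Theta\|_F^2}{NP}\le\inf_{\mathbf X,f_1,\dots,f_P}\left\{18\,(1+\|\mathbf X\|_\diamond)\sqrt{\frac{L}{\pi n}}+\frac1{NP}\sum_{i,j}\big(2B_j(\mathbf X)+3\big)|\Theta_{ij}-f_j(X_{ij})|\right\},$$
*where the infimum is over all real matrices and all links.*

**Corollary 1** (Arbitrary Boolean factors). *For all $\mathbf A$ and $\mathbf Q$, the mean squared error under (2) is at most $54w\sqrt{KdL/(\pi n)}$. Under (1), it is at most $54\sqrt{KDL/(\pi n)}$. If also $s_j,g_j\le1/2-\eta$ for all $j$, with $\eta>0$, then*
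$$\mathbb E\operatorname{err}(\widehat{\mathbf\Gamma},\mathbf\Gamma)\le\mathcal R:=\frac{54}{\eta^2}\sqrt{\frac{KDL}{\pi n}}.$$

No pure items, independence of attributes, or lower bounds on profile frequencies are required. Under a standard model for the profiles, the factor $D$ can be replaced by logarithms, however dense $\mathbf Q$ is.

**Proposition 3** (Arbitrary loadings with a scalar ability). *In (1), let the $A_{ik}$ be independent Bernoulli$(\mu_{ik})$ variables. Suppose that, for some unknown ordering of the subjects, $\mu_{ik}$ is nonincreasing in $i$ for every $k$. Then, for every $\mathbf Q$, the mean squared error averaged over $\mathbf A$ is at most $CL^2\sqrt{K/(\pi n)}$, with $C$ absolute.*

After conditioning on abilities, this covers higher-order models with one ability and nonnegative slopes (de la Torre and Douglas, 2004). It also covers the equicorrelated probit profiles in the simulations of KYG.

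We next consider the two assumptions of KYG. For some $\Xi>0$ and all $i,j,k$, they require
$$\sum_{j'}Q_{j'k}\prod_{l\ne k}A_{il}^{Q_{j'l}}\ge\Xi P,\qquad \sum_{i'}(1-A_{i'k})\prod_{l\ne k}A_{i'l}^{Q_{jl}}\ge\Xi N.\tag{4}$$

**Corollary 2** (Latent classes and their order). *Assume (1), (4) with known $\Xi$, and $s_j,g_j\le1/2-\eta$. From $\widehat{\mathbf\Gamma}$, one can decide in polynomial time whether $\mathbf A_{i,:}\preceq\mathbf A_{i',:}$, correctly for all $i,i'$ outside a set of expected size at most $4N\mathcal R/\Xi$. The same holds for the rows of $\mathbf Q$, with $P$ in place of $N$.*

For the lower bounds, take $\pi=1$. We first record what unlimited computation achieves.

**Proposition 4** (Minimax rate). *Let $s_j=g_j=1/2-\eta$ with $0<\eta<1/2$, and let $1\le D\le K\le n$. Over DINA models with $K$ attributes and all deficits at most $D$,*
$$\Big(\frac12-\eta\Big)\frac Kn\le\inf_{\widetilde{\mathbf\Gamma}}\sup_{\mathbf A,\mathbf Q}\mathbb E\operatorname{err}(\widetilde{\mathbf\Gamma},\mathbf\Gamma)\le\frac{2K}{\eta^2n}.$$

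In *learning parity with noise* (LPN), a uniform secret $x\in\mathbb F_2^q$ must be recovered from independent samples $(a,\langle a,x\rangle+e)$. Here $a$ is uniform and $e\sim\text{Bernoulli}(\tau)$ is independent of $a$.

**Assumption 1.** *For some $\tau\in(0,1/2)$ and every constant $C$, circuits of size $2^{C\sqrt q}$ recover $x$ with probability below $1/2$ for all large $q$.*

Hardness at this scale is used in cryptography (Yu and Zhang, 2016). For comparison, the algorithm of Blum et al. (2003) takes time $2^{O(q/\log q)}$.

**Theorem 2** (Computational lower bound). *Fix $s,g,\tau\in(0,1/2)$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for large $n$ and $(\log n)^{1/c}\le K\le n^{1-\delta}$. Suppose an estimator runs in time $\mathsf T$ and satisfies*
$$\mathbb E\operatorname{err}(\widetilde{\mathbf\Gamma},\mathbf\Gamma)\le n^{-\delta}\sqrt{K/n}$$
*for every DINA model with $K$ attributes, noise $s_j=s$ and $g_j=g$, and all deficits at most $\log_2n$. Then LPN with noise $\tau$, in some dimension $q\ge c\log n\log K$, can be solved with probability $1-o(1)$ in time $\mathsf T+\operatorname{poly}(N,P)$. If $P\le N$, this holds even when the estimator is given $\mathbf Q$.*

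When $K,N,P$ are polynomially related, polynomial time is $2^{O(\sqrt q)}$. Under Assumption 1, Algorithm 1 then has the best polynomial-time rate on this class, up to $n^{o(1)}$. Diakonikolas et al. (2023) found a related quadratic loss for statistical-query learning of noisy halfspaces, also using a rare positive class.

**Corollary 3** (No general efficient initializer). *Let Assumption 1 hold, and fix $s_j=g_j=s\in(0,1/2)$ and $\delta\in(0,1/4)$. For large $n$, no polynomial-time algorithm recovers $\mathbf\Gamma$ with probability $2/3$ in every DINA model that has $N=P=n$, has $K\le n^\delta$, and satisfies (4) with $\Xi=n^{-1/2-\delta}$. This holds even if $\mathbf Q$ is given, although exhaustive search then recovers $\mathbf A$ with probability tending to one.*

These models meet the sample-size requirement $N,P=\tilde\Omega(1/\Xi)$ of KYG. The starting values required by their mean-field result, Theorem 1(B), are at distance less than $1/2$ from every entry of $\mathbf A$ and $\mathbf Q$. Rounding them would give $\mathbf\Gamma$. Under Assumption 1, such values therefore cannot be computed efficiently for general $\mathbf Q$ at that sample size.

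Finally, spectral closeness alone cannot give the rate $\sqrt{K/n}$ when deficits are unrestricted.

**Proposition 5** (A limit of spectral information). *For every $\delta>0$, there are arbitrarily large $n$ and two $n\times n$ ideal response matrices with $K=O_\delta(\sqrt n)$ such that*
$$\|\mathbf\Gamma-\mathbf\Gamma'\|_{\rm op}\le\sqrt n,\qquad\operatorname{err}(\mathbf\Gamma',\mathbf\Gamma)\ge n^{-\delta}.$$

Here $\sqrt n$ is the order of the spectral norm of the noise, while $\sqrt{K/n}$ is $O_\delta(n^{-1/4})$.

## 5 Discussion

Estimating a noisy Boolean product does not require enumerating profiles, identifying factors or knowing the gates. For DINA with logarithmic deficits and polynomially related dimensions, the cost of efficient computation is a square root in the error rate, conditionally on Assumption 1.

Three limitations remain. First, for completely unrestricted factors we prove consistency when $n\gg K^2\log(NP)$, whereas $n\gg K$ suffices with unlimited computation. Proposition 5 does not rule out better algorithms that use more than spectral closeness. Second, Corollary 2 recovers most of the latent classes and their order, but not $K$ or the individual attributes. Third, Algorithm 1 computes a matrix exponential for each entry. We report no experiments, and a practical version would need batching or approximate exponentials.

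## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*.

Alon, N., Moitra, A., and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*.

Arora, S., Ge, R., Ma, T., and Risteski, A. (2017). Provable learning of noisy-or networks. In *STOC*.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*.

Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. *Journal of Machine Learning Research*.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics*.

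Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference*.

de la Torre, J. and Douglas, J. A. (2004). Higher-order latent trait models for cognitive diagnosis. *Psychometrika*.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Foster, D. J., Rakhlin, A., and Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. In *COLT*.

Foster, D. P. (1999). A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*.

Ganti, R., Balzano, L., and Willett, R. (2015). Matrix completion under monotonic single index models. In *NeurIPS*.

Gollakota, A., Gopalan, P., Klivans, A., and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. In *NeurIPS*.

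Gopalan, P., Hu, L., Kim, M. P., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In *ITCS*.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*.

Halpern, Y., Horng, S., and Sontag, D. (2015). Anchored discrete factor analysis. arXiv:1511.03299.

Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In *COLT*.

Jain, A., Lin, H., and Saha, S. (2024). A systematic study of sparse LWE. In *CRYPTO*.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *NeurIPS*.

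Kunes, R. Z., Yin, M., and Gu, Y. (n.d.). Scalable variational inference for probabilistic Boolean matrix factorization with unknown latent dimension. Manuscript.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Okoroafor, P., Kleinberg, R., and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. Preprint.

Parnas, M. (2026). Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900.

Templin, J. L. and Henson, R. A. (2006). Measurement of psychological disorders using cognitive diagnosis models. *Psychological Methods*.

Yu, Y. and Zhang, J. (2016). Cryptography with auxiliary input and trapdoor from constant-noise LPN. In *CRYPTO*.

# Supplementary Material

## S.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Under (2), take $\mathbf X=\mathbf A\mathbf Z^\top$ with $Z_{jk}=w_{jk}Q_{jk}$. Then $\|\mathbf X\|_*\le\|\mathbf A\|_F\|\mathbf Z\|_F\le w\sqrt{NKPd}$. The average of the $B_j$ is at most $wd\le w\sqrt{Kd}$.

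Under (1), take $\mathbf X=\mathbf M$ and $f_j(x)=g_j+(1-s_j-g_j)\min\{1,(1-x)_+\}$. The matrix $\mathbf M$ is a sum of $K$ rectangle indicators. An indicator with $z$ ones has nuclear norm $\sqrt z$, so Cauchy–Schwarz gives
$$\|\mathbf M\|_*\le\Big(K\sum_{i,j}M_{ij}\Big)^{1/2}.\tag{5}$$
This is at most $\sqrt{KDNP}$. The average of the $B_j$ is at most $D\le\sqrt{KD}$. ∎

**Proof of Proposition 2.** Changing signs of columns of $\mathbf X$ preserves $\|\mathbf X\|_*$ and each $B_j$. We may therefore assume that every $f_j$ is nondecreasing. Redefine $f_j$ outside $[-B_j,B_j]$ by extending it continuously with slope one. For $p\in[0,1]$, let $\psi_j(p)$ be the smallest solution of $f_j(x)=p$. Then $\psi_j$ is increasing and $|\psi_j|\le B_j+1$.

Write $p=\widehat\Theta_{ij}$ and $\theta^\circ=f_j(X_{ij})$. Since $f_j$ is nondecreasing and 1-Lipschitz,
$$(\theta^\circ-p)^2\le(X_{ij}-\psi_j(p))(\theta^\circ-p).$$
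Replacing $\theta^\circ$ by $\Theta_{ij}$ changes the left side by at most $2|\Theta_{ij}-\theta^\circ|$. It changes the right side by at most $(2B_j+1)|\Theta_{ij}-\theta^\circ|$. Hence
$$\Delta_{ij}^2\le X_{ij}\Delta_{ij}-\psi_j(\widehat\Theta_{ij})\Delta_{ij}+(2B_j+3)|\Theta_{ij}-f_j(X_{ij})|.$$

Sum over $i$ and $j$. The first term contributes at most $\|\mathbf X\|_*\|\mathbf\Delta\|_{\rm op}$.

For the second, write $\psi_j(p)=\sum_{v\in\mathcal G}c_{jv}1\{p\ge v\}$ on the grid. Here $c_{j0}=\psi_j(0)$, and the other coefficients are the increments of $\psi_j$. Thus $\sum_v|c_{jv}|\le3(B_j+1)$, and column $j$ contributes at most $3(B_j+1)\operatorname{cal}$. ∎

## S.2 Proof of Theorem 1

Index the pairs $(i,j)$ by $t\in[T]$ in the order visited. Write $p_t$ for the prediction, $\mathbf F_t=\mathbf F_{ij}(p_t)$ and $\mathbf V_t=\mathbf V_{ij}$. Let $\mathbb E_{t-1}$ denote conditional expectation given the first $t-1$ steps.

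We use two standard facts about symmetric matrices. The first is the Golden–Thompson inequality $\operatorname{tr}e^{\mathbf G+\mathbf H}\le\operatorname{tr}(e^{\mathbf G}e^{\mathbf H})$. The second is $\operatorname{tr}e^{\mathbf G+\mathbf H}\ge\operatorname{tr}e^{\mathbf G}+\operatorname{tr}(e^{\mathbf G}\mathbf H)$, which follows from convexity of the trace exponential.

**Lemma 1.** *Let $r_t\in[-1,1]$ be adapted. Put $\mathbf S_t=\sum_{u\le t}(r_u\mathbf F_u-\pi\mathbf V_u)$ and $\mathbf W_t=\exp(\mathbf S_{t-1}-\pi\mathbf V_t)$. Suppose that, for every $t$,*
$$\mathbb E_{t-1}r_t^2\le\pi,\qquad\mathbb E_{t-1}\big[r_t\operatorname{tr}(\mathbf W_t\mathbf F_t)\big]\le\operatorname{tr}(\mathbf W_t)/T.$$
*Then $\mathbb E\,\lambda_{\max}(\sum_tr_t\mathbf F_t)\le2L$.*

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, (3) gives $e^{r_t\mathbf F_t}\preceq\mathbf I+r_t\mathbf F_t+r_t^2\mathbf V_t$. Applying the two facts in turn,
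$$\mathbb E_{t-1}\operatorname{tr}e^{\mathbf S_t}\le(1+1/T)\big\{\operatorname{tr}\mathbf W_t+\pi\operatorname{tr}(\mathbf W_t\mathbf V_t)\big\}\le(1+1/T)\operatorname{tr}e^{\mathbf S_{t-1}}.$$
Therefore $\mathbb E\operatorname{tr}e^{\mathbf S_T}\le em_0=e^L$. Jensen's inequality gives $\mathbb E\lambda_{\max}(\mathbf S_T)\le L$. Adding back $\pi\sum_t\mathbf V_t\preceq L\mathbf I$ completes the proof. ∎

**Observed residuals.** Let $O_t$ indicate that $Y_t$ is observed, and put $r_t=O_t(Y_t-p_t)$. Then $\mathbb E_{t-1}r_t^2\le\pi$, and $\mathbf W_t$ is the exponential used in Step 1. In particular $|h|\le\operatorname{tr}\mathbf W_t$. By independence,
$$\mathbb E_{t-1}[r_t\operatorname{tr}(\mathbf W_t\mathbf F_t)]=\pi\,\mathbb E_{t-1}[(\Theta_t-p_t)h(p_t)].$$
In the first two cases of Step 2, this is nonpositive. In the third, $\mathbb E_{t-1}h(p_t)=0$, so
$$\mathbb E_{t-1}[(\Theta_t-p_t)h(p_t)]=\mathbb E_{t-1}[(v-p_t)h(p_t)]=\frac1T\cdot\frac{h(v)|h(v')|}{h(v)+|h(v')|}\le\frac{\operatorname{tr}\mathbf W_t}{2T}.$$
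Lemma 1 therefore applies. The spare factor of two also absorbs the error from computing $h$ and the mixing probabilities to polynomially many bits.

**Sampling noise.** Put $r_t'=(\pi\Delta_t-r_t)/2\in[-1,1]$. Given the past and $p_t$, it has mean zero and second moment at most $\pi/4$. Lemma 1 thus applies to $r_t'$ as well.

**Conclusion.** Since $\pi\Delta_t=r_t+2r_t'$, the quantity $\Lambda=\lambda_{\max}(\pi\sum_t\Delta_t\mathbf F_t)$ has expectation at most $6L$. The block structure gives
$$\Lambda=\max\{\pi a_1\|\mathbf\Delta\|_{\rm op},\ \pi a_2\operatorname{cal}\}.$$
Consequently,
$$\mathbb E\|\mathbf\Delta\|_{\rm op}\le6\sqrt{L\max(N,P)/\pi},\qquad\mathbb E\operatorname{cal}\le6\sqrt{LN/\pi}.$$
Insert these bounds into Proposition 2 and divide by $NP$. ∎

## S.3 Consequences and the minimax rate

**Proof of Corollary 1.** Combine Theorem 1 with Proposition 1. For the last claim, a misclassified entry has $|\Delta_{ij}|\ge\eta$. ∎

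**Proof of Proposition 3.** Use the stated ordering for the analysis only. Put $\lambda=2\log(NP)$. The set $I_j=\{i:\mathbb EM_{ij}\le\lambda\}$ is an initial segment. Define
$$X_{ij}=(M_{ij}-1)1\{i\in I_j\},\qquad f_j(x)=g_j+(1-s_j-g_j)\min\{1,(-x)_+\}.$$
For $i\notin I_j$, we have $\mathbb P(M_{ij}=0)\le e^{-\mathbb EM_{ij}}\le e^{-\lambda}$. So the representation is exact except on an event of probability at most $1/(NP)$. On that event the loss is at most one.

For $i\in I_j$, we have $\mathbb Ee^{M_{ij}}\le e^{(e-1)\lambda}$. Hence $\mathbb EB_j\le1+\log N+(e-1)\lambda$.

Split each $I_j$ into dyadic intervals, using at most one of each length. Fix a length, and let $J_I$ be the set of items that use the interval $I$. The intervals are disjoint, and so are the sets $J_I$. Applying (5) to a block gives
$$\mathbb E\|\mathbf X_{I\times J_I}\|_*\le(1+\sqrt{K\lambda})\sqrt{|I||J_I|}.$$
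By Cauchy–Schwarz, the sum over $I$ is at most $(1+\sqrt{K\lambda})\sqrt{NP}$. There are at most $1+\log_2N$ lengths, so $\mathbb E\|\mathbf X\|_\diamond=O(\sqrt K L^{3/2})$. Now apply Theorem 1 conditionally on $\mathbf A$. ∎

**Proof of Corollary 2.** If $\mathbf A_{i,:}\preceq\mathbf A_{i',:}$, no item has $(\Gamma_{ij},\Gamma_{i'j})=(1,0)$. Otherwise some $k$ has $A_{ik}=1$ and $A_{i'k}=0$, and (4) at $(i,k)$ gives at least $\Xi P$ such items.

Threshold the corresponding count in $\widehat{\mathbf\Gamma}$ at $\Xi P/2$. The decision is correct if both rows have fewer than $\Xi P/4$ errors. By Markov's inequality, the expected number of rows with at least that many errors is at most $4N\mathcal R/\Xi$.

For items, count subjects with $(\Gamma_{ij'},\Gamma_{ij})=(1,0)$. There are none if $\mathbf Q_{j,:}\preceq\mathbf Q_{j',:}$. If $Q_{jk}=1$ and $Q_{j'k}=0$, then (4) at $(j',k)$ gives at least $\Xi N$. The rest is identical. ∎

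**Proof of Proposition 4.** Choose the ideal response matrix closest to $\mathbf Y$ in Hamming distance. There are at most $2^{K(N+P)}$ candidates. By Hoeffding's inequality, a candidate at distance $z$ from $\mathbf\Gamma$ fits at least as well as $\mathbf\Gamma$ with probability at most $e^{-2\eta^2z}$. Integrating the union bound, the expected number of errors is at most $\{K(N+P)\log2+1\}/(2\eta^2)$. This gives the upper bound.

For the lower bound, suppose $P=n$. Give each attribute one pure item, let the other items require nothing, and draw $\mathbf A$ uniformly. All deficits are at most one. There are $NK$ independent fair bits, each observed once with error probability $1/2-\eta$, which gives the stated Bayes risk.

The map $(\mathbf A,\mathbf Q)\mapsto(\mathbf 1-\mathbf Q,\mathbf 1-\mathbf A)$ transposes $\mathbf M$ and handles $N=n$. ∎

## S.4 Proof of Theorem 2

By the same transposition, assume $P=n$. The construction uses polynomial evaluation and blockwise linear forms. Related encodings appear in the dense-to-sparse reductions of Jain et al. (2024) and Bangachev et al. (2024).

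**Step 1: parameters.** There are a constant $t$ and a function $\phi:\mathbb F_2^t\to[0,1]$ with two properties. Its mean is $g$ under the uniform law, and $1-s$ under independent Bernoulli$(\tau)$ coordinates.

To construct it, let $\phi$ take one value on vectors of weight at most $t(\tau+1/2)/2$ and another elsewhere. The probabilities of this set under the two laws tend to zero and one as $t\to\infty$. The values that solve the two mean equations therefore tend to $1-s$ and $g$, and lie in $[0,1]$ for large $t$.

Put $\zeta=\delta/4$ and
$$l=\lfloor\log_2n\rfloor,\quad b=\lfloor\zeta\log_2K\rfloor,\quad G=\Big\lfloor\frac{K}{2^{b+1}l}\Big\rfloor,\quad m=\lfloor n/G\rfloor.$$
For small $c$ and large $n$, we have $2^b\ge2l$, $G\ge1$ and $n^\delta\le m\le4ln^{1+\zeta}/K$.

Let $d$ be the least integer with $4^d\ge mn^{2\zeta}$, and put $\varepsilon=2^{-d}$. Then $\zeta l\le d\le l$, and
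$$\varepsilon m\ge n^\zeta/2,\qquad n^{-\delta}\sqrt{K/n}=o(\varepsilon).\tag{6}$$

Take $r=\lfloor\alpha l\rfloor$, with the constant $\alpha\in(0,\zeta)$ so small that
$$V:=\#\{y\in\mathbb F_2^d:|y|<2^tr\}\le n^\zeta.$$
The entropy bound for binomial sums permits this. Finally put $q=rb$, which is at least $c\log n\log K$ for small $c$.

**Step 2: a random DINA model.** Identify $\mathbb F_2^q$ linearly with the polynomials of degree less than $r$ over $\mathbb F=\mathbb F_{2^b}$. Let $c_1(x),\dots,c_d(x)$ be the values of $x$ at $d$ distinct points.

Form $G$ groups, each with $m$ items and its own attributes. The attributes of a group are the triples $(a,\ell,\sigma)$, where $a\in[d]$, $\sigma\in\mathbb F_2$, and $\ell:\mathbb F\to\mathbb F_2$ is a nonzero linear form.

Each subject has an independent uniform secret $x$ for each group. The subject masters $(a,\ell,\sigma)$ exactly when $\ell(c_a(x))=\sigma$. Each item requires one independent uniform attribute $(a,\ell_a,\sigma_a)$ for every $a\in[d]$. Leftover items require nothing, and unused attributes bring the total to $K$.

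All deficits are at most $d\le\log_2 n$. For fixed $x$, the vector
$$v=\big(\ell_a(c_a(x))+\sigma_a\big)_{a\in[d]}$$
is uniform and independent of the forms $\ell_a$. The ideal response is $1\{v=0\}$.

**Step 3: a surjective map.** Call $\mathbf U\in\mathbb F_2^{t\times d}$ *good* if $|\omega^\top\mathbf U|\ge2^tr$ for every nonzero $\omega\in\mathbb F_2^t$. A uniform $\mathbf U$ is bad with probability at most $2^tV2^{-d}$.

Allow zero forms for the moment. We claim that, for good $\mathbf U$, the linear map
$$(\ell_1,\dots,\ell_d)\longmapsto\Big(\sum_aU_{ua}\,\ell_a\circ c_a\Big)_{u\in[t]}\tag{7}$$
is onto the $t$-tuples of linear forms on $\mathbb F_2^q$.

If not, duality gives $(x_1,\dots,x_t)\ne0$ with $c_a(\sum_uU_{ua}x_u)=0$ for all $a$. Choose a binary coordinate on which some $x_u$ is nonzero, and let $\omega_u$ be that coordinate of $x_u$. For each $a$ in the support of $\omega^\top\mathbf U$, the polynomial $\sum_uU_{ua}x_u$ is nonzero and vanishes at the $a$th point. There are at most $2^t$ such polynomials, each with fewer than $r$ roots. Hence $|\omega^\top\mathbf U|<2^tr$, a contradiction.

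**Step 4: simulating an item and its response.** Suppose we have LPN samples with secret $x$. Draw $\mathbf U$ and $\sigma\in\mathbb F_2^d$ uniformly.

- If $\mathbf U$ is good, take $t$ fresh samples, with label vector $y$ and noise vector $e$. Regard their coefficient vectors as linear forms, and draw $(\ell_a)$ uniformly from their preimage under (7). Then $y+\mathbf U\sigma=\mathbf Uv+e$. Draw the response from Bernoulli$(\phi(y+\mathbf U\sigma))$.
- If $\mathbf U$ is bad, draw $(\ell_a)$ uniformly and draw the response from Bernoulli$(g)$.

By Step 3, the pair $((\ell_a),\sigma)$ is uniform and independent of $(\mathbf U,e)$. Reject and repeat if some $\ell_a=0$. Acceptance has probability at least $1/2$, and an accepted item has exactly the law in Step 2. Allowing $n$ attempts per item makes failure negligible.

Given the item and $x$, the response probability is
$$\tilde p(v)=\mathbb E[1_{\rm good}\,\phi(\mathbf Uv+e)]+g\,\mathbb P(\text{bad}).$$
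The DINA probability is $p(v)=\mathbb E\phi(\mathbf Uv+e)$. Indeed, this equals $1-s$ at $v=0$, and equals $g$ otherwise because $\mathbf Uv$ is then uniform.

Expanding $\phi$ in characters gives
$$p(v)-\tilde p(v)=\sum_{\omega\ne0}\hat\phi(\omega)(1-2\tau)^{|\omega|}\sum_{z\in\mathbb F_2^d}\mathbb P(\text{bad},\ \mathbf U^\top\omega=z)(-1)^{\langle z,v\rangle}.$$
Each probability in the inner sum is at most $2^{-d}$. By Parseval's identity, that sum has mean square over $v$ at most $2^{-d}\mathbb P(\text{bad})$. Since $|\hat\phi|\le1$,
$$\mathbb E_v(p(v)-\tilde p(v))^2\le8^tV4^{-d}.$$

Now $p(v)\in\{g,1-s\}$, and the Bernoulli divergence satisfies $\mathrm{KL}(\tilde p\,\|\,p)\le(p-\tilde p)^2/\{p(1-p)\}$. The total divergence of $m$ simulated pairs from $m$ true pairs is therefore $O(mV4^{-d})=O(n^{-\zeta})$, for every $x$. By Pinsker's inequality, their total variation distance is $o(1)$.

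**Step 5: recovering the secret.** Choose a subject and a group uniformly. Generate that group's items, and that subject's responses to them, by Step 4. Generate everything else from Step 2, using secrets of our own. Run the estimator.

At a cost of $o(1)$ in probability, we may analyze the exact model. There the chosen subject and group are independent of the factors and data.

Let $I$ and $\tilde I$ be the true and estimated sets of ideal ones among the chosen $m$ entries. By (6),
$$\mathbb E|I\triangle\tilde I|\le(n/G)\,n^{-\delta}\sqrt{K/n}=o(\varepsilon m).$$
Also $|I|\sim\text{Binomial}(m,\varepsilon)$. With probability $1-o(1)$, we thus have $|I|\ge\varepsilon m/2$ and $|I\triangle\tilde I|<|I|/3$.

For a set of items $J$, a position $a$ and $u\in\mathbb F$, define
$$H_a(u;J)=\#\{j\in J:\ell_{ja}(u)=\sigma_{ja}\}.$$
Then $H_a(c_a(x);I)=|I|$. Given $x$ and $I$, the forms $\ell_{ja}$ are independent and uniform among nonzero forms. For $u\ne c_a(x)$, each item of $I$ is therefore counted with probability below $1/2$.

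By Hoeffding's inequality, all these incorrect scores are at most $2|I|/3$, except with probability $d2^be^{-|I|/18}=o(1)$. Replacing $I$ by $\tilde I$ changes a difference of scores by at most $|I\triangle\tilde I|$. Hence $c_a(x)$ uniquely maximizes $H_a(\cdot\,;\tilde I)$ for every $a$.

Searching the $2^b\le n$ field elements finds these values. Since $d\ge r$, interpolation gives $x$. All steps outside the estimator take polynomial time. ∎

## S.5 Proof of Corollary 3

Use the construction of S.4 with $G=1$, $m=n$ and $b=\lfloor\zeta\log_2n\rfloor$, and with no unused attributes. For large $n$,
$$K=2d(2^b-1)\le n^\delta,\qquad 2^{-b-d}\ge n^{-1/2-2\zeta}/2\ge2\Xi.$$
We show that (4) holds with probability $1-o(1)$.

For the first inequality, fix a subject and an attribute. An item requires that attribute and has its other requirements met with probability $2^{-(d-1)}/\{2(2^b-1)\}\ge2\Xi$. Items are independent, so a Chernoff bound and a union bound suffice.

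For the second, fix an item and an attribute $(a_0,\ell,\sigma)$. Consider the $d$ forms $\ell_a\circ c_a$, together with $\ell\circ c_{a_0}$ if $\ell\ne\ell_{a_0}$. Any $r$ of the evaluations define a bijection $\mathbb F_2^q\to\mathbb F^r$. So no nontrivial linear relation among these forms can involve at most $r$ positions.

In a given relation involving more positions, $r$ of the forms $\ell_a$ with $a\ne a_0$ are determined by the others. Its probability is at most $(2^b-1)^{-r}=n^{-\Omega(\log n)}$. There are at most $nK2^{d+1}$ choices of item, attribute and relation. Thus all these families are linearly independent with probability $1-o(1)$.

On that event, a subject lacks the attribute and meets the item's other requirements with probability $2^{-d}$ if $\ell=\ell_{a_0}$, and $2^{-d-1}$ otherwise. Both are at least $2\Xi$. A Chernoff bound over subjects and a union bound give the second inequality.

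An algorithm as in the corollary would now solve LPN with probability $2/3-o(1)$, by Steps 4 and 5. Here $q\asymp\log^2n$, which contradicts Assumption 1.

Finally, suppose $\mathbf Q$ is known and (4) holds. Every incorrect profile changes at least $\Xi P$ ideal responses of a subject. To see this, apply (4) to a mastered attribute that the profile removes or, if there is none, to an attribute that it adds. Minimum-distance decoding of all rows therefore fails with probability at most $N2^K\exp\{-2(1/2-s)^2\Xi P\}$. This tends to zero because $\delta<1/4$. ∎

## S.6 Proof of Proposition 5

We adapt the midpoint construction of Alon et al. (2012). Fix an integer $m>1/\delta$, and let $R$ be a large power of two. Put $\Omega=[R]^m$ and $n=|\Omega|^2$. Index subjects by $(u,\alpha)\in\Omega^2$ and items by $(v,\beta)\in\Omega^2$. Let $\mathbf H$ be a Hadamard matrix indexed by $\Omega$.

By the pigeonhole principle, for some $\rho$ the set $E=\{(u,v):\|u-v\|^2=\rho\}$ has density at least $1/(mR^2)$. This is at least $n^{-\delta}$ for large $R$.

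An attribute is the same thing as a rectangle of ideal zeros. For each $z\in[2R]^m$, we use three rectangles.

The first consists of subjects with $\|2u-z\|^2<\rho$ and items with $\|2v-z\|^2<\rho$. By the triangle inequality and the choice $z=u+v$, these rectangles together cover exactly the entries with $\|u-v\|^2<\rho$.

The other two are indexed by $\varsigma\in\{\pm1\}$. Their subjects satisfy
$$\|2u-z\|^2=\rho,\qquad z-u\in\Omega,\qquad H_{\alpha,z-u}=\varsigma.$$
Their items satisfy $\|2v-z\|^2=\rho$ and $z-v\in\Omega$, with $H_{\beta,z-v}=\varsigma$ for $\mathbf\Gamma$ and $H_{\beta,z-v}=-\varsigma$ for $\mathbf\Gamma'$.

On these two rectangles, the parallelogram identity gives $\|u-v\|^2+\|u+v-z\|^2=\rho$. They therefore miss all entries with $\|u-v\|^2>\rho$, and meet $E$ only where $z=u+v$. It follows that
$$(\mathbf\Gamma'-\mathbf\Gamma)_{(u,\alpha),(v,\beta)}=1\{(u,v)\in E\}\,H_{\alpha v}H_{\beta u}.$$

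So $\operatorname{err}(\mathbf\Gamma',\mathbf\Gamma)$ equals the density of $E$. Moreover,
$$\mathbf\Gamma'-\mathbf\Gamma=\sum_{(u,v)\in E}(e_u\otimes\mathbf H_{:,v})(e_v\otimes\mathbf H_{:,u})^\top.$$
The left vectors are mutually orthogonal, as are the right vectors, and all have squared norm $|\Omega|=\sqrt n$. Every nonzero singular value is therefore $\sqrt n$. The number of attributes is $3(2R)^m=3\cdot2^m\sqrt n$. ∎
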